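# The Worst-Case Rate of Federated Mirror Descent Ascent on Smooth Convex Losses: Exponent 2/3 with Local Steps and 4/5 without

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Mirror Descent Ascent (FMDA) and its momentum variant FMDA-M minimize the largest risk among $M$ client–attribute subgroups. We determine the worst-case error of FMDA after $R$ rounds, up to powers of $\log M$, for convex, Lipschitz and smooth losses. Throughout, step sizes are constant, gradients are exact and all clients participate.

With two or more local steps the error is of order $R^{-2/3}$, and no fixed choice of momentum improves it. With one local step and no momentum, FMDA is the full-batch form of the standard group DRO algorithm, and we prove the faster rate $O((\log M/R)^{4/5})$.

Our main result is that $4/5$ is also optimal for that algorithm. For every pair of step sizes, we construct an instance with polynomially many subgroups and dimensions on which every weighted average of the iterates has error $\Omega(R^{-4/5})$. The construction sends a wave along a chain of subgroups and sustains it with the algorithm's own discretization error.

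## 1 Introduction

A model trained by federated learning can serve some populations much worse than others. Zhang et al. (2021) address this by splitting each client's data according to a sensitive attribute and minimizing the largest subgroup risk. Their algorithm FMDA alternates local gradient steps on the model with a multiplicative update of the subgroup weights. For its momentum variant they state an error of $O(T^{-1/2})$ after $T$ local iterations, with synchronization every $E=T^{1/4}$ iterations. In terms of the $R=T/E$ rounds, this is error $R^{-2/3}$ with per-round step sizes $R^{-1/3}$.

The same two exponents appear in the first analysis of alternating mirror descent in bilinear games (Wibisono, Tao and Piliouras 2022). That analysis turned out to be far from tight (Katona, Wang and Wibisono 2024; Nan and Kroer 2026), which suggests that FMDA might converge at a rate near $1/R$. This paper studies the resulting question: *How many rounds can FMDA save by retuning its step sizes, by using momentum, or by eliminating client drift?*

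We answer it for smooth convex Lipschitz losses with constant step sizes, exact gradients and full participation.

(i) With local steps, FMDA attains $\tilde O(R^{-2/3})$, and FMDA-M with any fixed momentum coefficients has worst-case error $\Omega(R^{-2/3})$. So the synchronization gap $T^{1/4}$ cannot be enlarged.

(ii) With one local step and no momentum, the rate improves to $\tilde O(R^{-4/5})$. The proof needs only Lipschitz gradients and does not depend on the dimension.

(iii) For the method in (ii), no pair of step sizes and no averaging scheme beats $R^{-4/5}$ once polynomially many subgroups and dimensions are allowed. Rates near $1/R$ therefore do not extend to this class, although the objective is linear in the weights.

## 2 Related Work

**Group DRO and Federated Learning.** Worst-client training was introduced by Mohri, Sivek and Suresh (2019) and combined with local steps by Deng, Kamani and Mahdavi (2020). The standard group DRO algorithm is due to Sagawa et al. (2020). Its usual analysis gives $R^{-1/2}$, following Nemirovski et al. (2009).

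Other algorithms are faster. Mirror-prox attains $1/R$ (Nemirovski 2004), and Lan and Zhang (2022) attain $1/R^2$ when the server receives every group's gradient. Our lower bounds concern FMDA and FMDA-M, not all algorithms.

**Client Drift.** For the average loss, drift limits local gradient descent to $R^{-2/3}$ (Woodworth, Patel and Srebro 2020; Glasgow, Yuan and Ma 2022). Our lower bound in (i) adapts this mechanism to the worst-group objective.

**Alternating Learning Dynamics.** In bilinear games, Wibisono, Tao and Piliouras (2022) prove the rate $R^{-2/3}$. Katona, Wang and Wibisono (2024) improve it to $R^{-4/5}$ with a modified Hamiltonian and state a conjecture that would give $R^{-1+\epsilon}$. Nan and Kroer (2026) obtain logarithmic regret for alternating mirror descent, and Nan et al. (2026) obtain $O(1/R)$ for projected alternating gradient steps in matrix games. Our upper bounds borrow the energy argument of the first paper and the correction term of the second. The new step is to control that term for nonlinear losses.

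For convex losses, Hait et al. (2025) obtain $R^{-2/3}$ with polynomial dependence on the dimension. They also obtain a dimension-free $R^{-3/5}$ for smooth self-concordant losses. Tao and Zheng (2026) and Zhang (2026) reach the optimal alternating regret with modified exponential weights. These results use different updates, and the accompanying lower bounds let an adversary choose the losses. Our lower bound holds in self-play on a fixed instance. We know of no earlier tight rate for gradient descent alternating with multiplicative weights on nonlinear losses.

## 3 Problem Formulation

### 3.1 Preliminary on the Unified Risk

There are $M$ subgroups, partitioned among the clients, with risks $f_1,\dots,f_M$ on a Euclidean space. The unified risk and the error are
$$\mathcal R(\theta)=\max_j f_j(\theta),\qquad \mathrm{Err}(\theta)=\mathcal R(\theta)-\min\mathcal R .$$
An instance with initial model $\theta_0$ is **admissible** if:

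- every $f_j$ is convex, 1-Lipschitz and 1-smooth;
- $\mathcal R$ has a minimizer within distance 1 of $\theta_0$;
- $\max_j f_j(\theta_0)-\min_j f_j(\theta_0)\le1$.

We write $\Lambda=1+\log M$. The letters $c$ and $C$ denote positive absolute constants.

### 3.2 Federated Mirror Descent Ascent

Let $\eta,\gamma>0$ be the step sizes *per round*, which are $E$ times those of Zhang et al. The initial weights $\lambda_0$ are uniform.

In round $r$, client $i$ has total weight $\lambda^c_i=\sum_{j\in i}\lambda_{r,j}$. Starting from $\theta_r$, it takes $E$ gradient steps of size $\eta/E$ on $\phi_i=\sum_{j\in i}\lambda_{r,j}f_j/\lambda_i^c$. The server forms the $\lambda^c$-weighted average $\tilde\theta_{r+1}$ of the local models. With $\tilde\theta_0=\theta_0$, it then sets
$$\theta_{r+1}=\tilde\theta_{r+1}+\beta(\tilde\theta_{r+1}-\tilde\theta_r),\qquad \lambda_{r+1}=(1-\beta')\lambda_r+\beta'\tilde\lambda_{r+1},$$
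where $\tilde\lambda_{r+1,j}\propto\lambda_{r,j}e^{\gamma f_j(\theta_{r+1})}$. This is FMDA-M, and FMDA is the case $\beta=0$, $\beta'=1$. As in the original algorithm, the model is not projected. We put $\bar\theta_n=\frac1n\sum_{r=1}^n\theta_r$.

**Problem 1.** Find the smallest error that these methods can guarantee on admissible instances after $R$ rounds, over all choices of $\eta$ and $\gamma$.

*Remark.* The original algorithm samples $U$ clients per round, and our server computes the expectation of that sampled average. Sampling has its own, slower limit, by the classical argument of Nemirovski and Yudin (1983). Start at $0$. Give $UR+1$ clients the losses $-\theta^{(j)}$, one coordinate each, and give one more client the constant loss $-(UR+1)^{-1/2}$. Some coordinate is never updated, so the error is at least $(UR+1)^{-1/2}$.

## 4 Convergence Analysis

### 4.1 Local Steps and Momentum

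**Theorem 1.**

(a) *Let $E\ge1$ and $R\ge\Lambda$. On every admissible instance, FMDA with $\gamma=c(\Lambda/R)^{1/3}$ and $\eta=\gamma/\Lambda$ satisfies $\mathrm{Err}(\bar\theta_R)\le C(\Lambda/R)^{2/3}$.*

(b) *Let $E\ge2$, $R\ge1$, $\eta,\gamma>0$, $\beta\in[0,1)$ and $\beta'\in[0,1]$. There is an admissible instance with at most two clients and two dimensions on which FMDA-M satisfies*
$$\mathrm{Err}(\theta)\ge c\big((1-\beta)/R\big)^{2/3}\quad\text{for all }\theta\in\operatorname{conv}\{\theta_0,\dots,\theta_R\}.$$

The proofs are in Appendices A and B. The instances in (b) have bounded iterates and no noise, so they lie in the setting of Zhang et al. For fixed $\beta<1$, an error of $O(T^{-1/2})$ therefore forces $E=O(T^{1/4})$.

### 4.2 Removing Client Drift

Drift disappears if each client evaluates all of its gradients at the broadcast model. With exact gradients this is the case $E=1$:
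$$\theta_{r+1}=\theta_r-\eta\sum_j\lambda_{r,j}\nabla f_j(\theta_r),\qquad \lambda_{r+1,j}\propto\lambda_{r,j}e^{\gamma f_j(\theta_{r+1})}.\tag{1}$$

**Theorem 2.**

(a) *Let $R\ge\Lambda$. On every admissible instance, method (1) with $\gamma=c(\Lambda/R)^{1/5}$ and $\eta=\gamma/\Lambda$ satisfies $\mathrm{Err}(\bar\theta_R)\le C(\Lambda/R)^{4/5}$.*

(b) *For every $R\ge C$ and all $\eta,\gamma>0$, there is an admissible instance with $M\le R^C$ and dimension at most $R+5$ on which method (1) satisfies*
$$\mathrm{Err}(\theta)\ge cR^{-4/5}\quad\text{for all }\theta\in\operatorname{conv}\{\theta_0,\dots,\theta_R\}.$$

The proofs are in Appendices A and C. Since $\Lambda=O(\log R)$ in (b), the two bounds match up to a factor $O(\log^{4/5}R)$. The lower bound covers the last iterate, the best iterate and all weighted averages. If $T$ gradient evaluations are spent in $R$ batches, error $T^{-1/2}$ requires $R=\Omega(T^{5/8})$, compared with $T^{3/4}$ for local steps.

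### 4.3 Discussion: The Origin of the Exponent 4/5

This subsection is informal and is not used in the proofs. Take $\eta\approx\gamma$. In continuous time, the dynamics conserve an energy on linear losses.

Now give one loss a smoothed kink at which its slope changes by $\kappa$. Crossing the kink in discrete time can add energy at rate $\eta^2\kappa$, while smoothness forces dissipation at rate $\kappa^2$. At $\kappa\approx\eta^2$ the net gain is $\eta^4$, and this gain can sustain an error of the same size. Balancing $\eta^4$ against the optimization term $1/(\eta R)$ gives $R^{-4/5}$.

Reusing a kink causes further dissipation, so each subgroup is made active only once. The weight travels along a chain of subgroups whose losses depend on differences of neighboring coordinates. Such chains go back to Nesterov (2004), and the motion resembles a solitary wave in a lattice (Toda 1967).

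## 5 Conclusion

For smooth convex losses, constant step sizes, exact gradients and full participation, the worst-case exponent of FMDA is $2/3$ with local steps and $4/5$ without them. Fixed momentum does not improve the first exponent.

Our upper bounds do not cover stochastic gradients. The lower bounds leave open time-varying step sizes, momentum with $E=1$, and momentum tending to 1 with $R$. We also do not know the exact rate of (1) for a fixed number of subgroups.

## Appendix A: Proofs of the Upper Bounds

Translate so that $0$ minimizes $\mathcal R$, with $\mathcal R(0)=0$ and $\|\theta_0\|\le1$. Let $\ell_r=(f_j(\theta_r))_j$ and
$$Y_n=\frac1\gamma\log\Big(\frac1M\sum_j e^{\gamma\sum_{r=1}^n\ell_{r,j}}\Big),\qquad H_n=\frac{\|\theta_n\|^2}{2\eta}+Y_n .$$
Put $q=2$ for general $E$ and $q=4$ for $E=1$.

**Lemma 3.** *If $\eta\le\gamma\le1/C$ and $\|\theta_r\|\le2$ for all $r<n$, then $H_n\le H_0+C(1+n\gamma^q)$.*

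This implies both upper bounds. Take $\gamma=c(\Lambda/R)^{1/(q+1)}$ and $\eta=\gamma/\Lambda$. Convexity gives $Y_n\ge n\mathcal R(\bar\theta_n)-1/\eta$. For $n\le R$ and small $c$, the lemma yields
$$\tfrac12\|\theta_n\|^2+\eta n\,\mathcal R(\bar\theta_n)\le\tfrac32+C\eta+Cc^{q+1}\le2 .$$
By induction all iterates have norm at most 2. Hence $\mathcal R(\bar\theta_R)\le2/(\eta R)$, as claimed.

*Proof of Lemma 3.* For $r\le n$ we have $\|\ell_r\|_\infty=O(1)$. The difference $u_r=\ell_{r+1}-\ell_r$ satisfies $\|u_r\|_\infty\le\eta$. Unless stated otherwise, sums run over $0\le r<n$.

Let $k(t)=\log\langle\lambda_r,e^{t\ell_{r+1}}\rangle$, so that $Y_{r+1}-Y_r=k(\gamma)/\gamma$. The derivatives of $k$ are cumulants of a bounded variable. The corrected trapezoid rule gives
$$k(\gamma)=\tfrac\gamma2\big(k'(0)+k'(\gamma)\big)-\tfrac{\gamma^2}{12}\big(k''(\gamma)-k''(0)\big)+O(\gamma^5).$$
Summing and shifting indices,
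$$Y_n=\sum_r\tfrac12\langle\lambda_r,\ell_r+\ell_{r+1}\rangle+\frac\gamma{12}\sum_rQ_r+O(1+n\gamma^4),\tag{2}$$
where
$$Q_r=\mathrm{Var}_{\lambda_r}\ell_{r+1}-\mathrm{Var}_{\lambda_r}\ell_r=\mathrm{Cov}_{\lambda_r}(u_r,\ell_r+\ell_{r+1})=O(\eta).$$

**General $E$.** Each local iterate $x$ of client $i$ lies within $2\eta$ of both $\theta_r$ and $\theta_{r+1}$. For $y$ equal to either point, smoothness, convexity and $\phi_i(0)\le0$ give
$$\phi_i(y)\le\langle\nabla\phi_i(x),y\rangle+2\eta^2.$$
Averaging over $y$, the local iterates and the clients gives
$$\tfrac12\langle\lambda_r,\ell_r+\ell_{r+1}\rangle\le\frac{\|\theta_r\|^2-\|\theta_{r+1}\|^2}{2\eta}+2\eta^2 .$$
Together with (2), this proves the case $q=2$.

**The case $E=1$.** Write $\nabla f_j(\theta_r)=a_j+\Delta_{r,j}$ with $a_j=\nabla f_j(0)$. Let $\bar a_r$, $\bar\Delta_r$ and $s_r$ be the $\lambda_r$-averages of $a_j$, $\Delta_{r,j}$ and $\|\Delta_{r,j}\|$. The update direction is $g_r=\bar a_r+\bar\Delta_r$.

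Define $\lambda_{-1}\propto\lambda_0e^{-\gamma\ell_0}$. Then $\lambda_{r\pm1,j}=(1+O(\gamma))\lambda_{r,j}$ in all the sums below.

Smoothness and convexity give
$$f_j(\theta_r)\le f_j(0)+\langle\nabla f_j(\theta_r),\theta_r\rangle-\tfrac12\|\Delta_{r,j}\|^2,$$
$$-\eta\langle\nabla f_j(\theta_r),g_r\rangle\le u_{r,j}\le-\eta\langle\nabla f_j(\theta_{r+1}),g_r\rangle.\tag{3}$$
Hence
$$\tfrac12\langle\lambda_r,\ell_r+\ell_{r+1}\rangle\le\frac{\|\theta_r\|^2-\|\theta_{r+1}\|^2}{2\eta}-\frac{s_r^2}2-\frac\eta2\langle\bar\Delta_{r+1}-\bar\Delta_r,g_r\rangle+O(\eta\gamma s_{r+1}).$$
Since $\|\bar a_{r+1}-\bar a_r\|=O(\gamma)$, summation by parts gives
$$\sum_r\langle\bar\Delta_{r+1}-\bar\Delta_r,g_r\rangle=O\Big(1+\sum_r(\gamma s_r+s_r^2)\Big).$$

It remains to bound $\sum_rQ_r$. Let $\omega(x)$ be the mean of $u_r$ under weights proportional to $\lambda_{r,j}e^{x_j}$. Its first three derivatives are $O(\eta)$ with respect to $\|\cdot\|_\infty$. Expand $\omega(\gamma\ell_{r+1})-\omega(-\gamma\ell_r)$ at $0$. The two quadratic terms cancel up to $O(\gamma^2\eta^2)$, so
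$$\gamma Q_r=\langle\lambda_{r+1}-\lambda_{r-1},u_r\rangle+O(\gamma^4).$$
By (3),
$$u_{r,j}=-\eta\langle a_j,\bar a_r\rangle+O\big(\eta(s_r+\|\Delta_{r,j}\|+\|\Delta_{r+1,j}\|)\big).$$
Therefore
$$\gamma Q_r=-\eta\langle\bar a_{r+1}-\bar a_{r-1},\bar a_r\rangle+O\big(\eta\gamma(s_r+s_{r+1})+\gamma^4\big).$$
The first term telescopes. Substituting into (2),
$$H_n-H_0\le C(1+n\gamma^4)+\sum_r\big(-\tfrac12s_r^2+C\eta s_r^2+C\eta\gamma s_r\big).$$
For small $\eta$ each summand is at most $O(\eta^2\gamma^2)$. ∎

## Appendix B: Proof of Theorem 1(b)

Let $\mathrm{Hub}(x)=x^2/2$ for $|x|\le1$ and $\mathrm{Hub}(x)=|x|-1/2$ otherwise.

**A slow instance.** Take the single loss $a\,\mathrm{Hub}$ and $\theta_0=1$, where $a=\min\{1,(1-\beta)/(4\eta R)\}$. By induction, $|\tilde\theta_{r+1}-\tilde\theta_r|\le\eta a/(1-\beta)$. All iterates are therefore within $1/2$ of $\theta_0$, and the error on their convex hull is at least $a/8$.

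**A stationary instance.** For $b\in[0,1]$, let $\psi(t)=\mathrm{Hub}(t)/8$ for $t\ge0$ and $\psi(t)=b\,\mathrm{Hub}(t)/8$ for $t<0$. Give two clients the losses
$$f_\pm(x,y)=\pm y/2+\psi(x\pm y).$$
Start at $(\tau,0)$ with $\tau=\min\{\eta,1\}/16$. The instance is admissible, and $\mathcal R$ attains its minimum $0$ at the origin.

Along the first client's local steps, $t_k=x_k+y_k$ decreases by at least $\eta/(4E)$ per step. Since $E\ge2$,
$$t_k+t_{E-1-k}\le2\tau-\frac{(E-1)\eta}{4E}\le0.$$
For $b=1$ the function $\psi'$ is odd and nondecreasing, so $\sum_{k<E}\psi'(t_k)\le0$. For $b=0$ this sum is positive. By continuity it vanishes for some $b$.

For that $b$, the first client returns to $x=\tau$, and the second client follows the mirror image of its path. The average is $\theta_0$ and the two losses there are equal. Neither the model nor the weights ever move, whatever the momentum. The error is $\tau^2/16$.

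Use the slow instance if $\eta\le((1-\beta)/R)^{1/3}$, and the stationary one otherwise. ∎

## Appendix C: Proof of Theorem 2(b)

Let $B=40\log R$. All $o(\cdot)$ terms refer to $R\to\infty$ and are uniform in $\eta$ and $\gamma$.

Let $\Psi_\rho(D,w)$ be the convolution of $\max\{|D|,|w|\}$ with a fixed smooth radial probability density, scaled to the disc of radius $\rho$. It is convex, 1-Lipschitz and $C_0/\rho$-smooth for an absolute constant $C_0$. It dominates $\max\{|D|,|w|\}$ and is minimized at $0$, where its value is at most $\rho$. Moreover,
$$\Psi_\rho=|D|\ \text{ if }|D|\ge|w|+2\rho,\qquad \Psi_\rho=w\ \text{ if }w\ge|D|+2\rho.$$

### C.1 Three Simple Cases

**Small $\eta$.** If $\eta\le R^{-1/5}$, use the slow instance of Appendix B with $\beta=0$.

**Large $\eta$.** Take the single loss $a\Psi_\rho$ with $\rho=1/10$ and $a=\min\{1,\rho/C_0\}$. Start at $(6\rho,4\rho)$. Suppose $\eta\ge\eta_0:=\max\{2,12\rho/a\}$. Then the first coordinate alternates between $6\rho$ and $6\rho-\eta a$, while the second stays fixed. The error on the convex hull is at least $3a\rho$.

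**Small $\gamma$.** Suppose $\eta\le\eta_0$ and $\gamma\le BR^{-1/5}$. Put $a=\min\{1/\eta_0,\log R/(\gamma R)\}$. Take one loss $a\,\mathrm{Hub}(x)$ and $R$ copies of $a(\mathrm{Hub}(x-1)-1/2)$, and start at $x=1$.

On $[0,1]$ the losses differ by at most $a$. The copies therefore keep total weight $\pi_r\ge R/(R+e^{\gamma aR})\ge1/2$. The update is $x_{r+1}=(1-\eta a)x_r+\eta a\pi_r$, so $x_r\in[1/2,1]$. The error is at least $a/8=\Omega(R^{-4/5})$.

From now on,
$$R^{-1/5}\le\eta\le\eta_0,\qquad\gamma\ge BR^{-1/5}.$$

### C.2 Normalization and the Chain

Replace a loss $f$ by $\theta\mapsto f(\sqrt{\gamma/\eta}\,\theta)/\gamma$. This turns a run of (1) with unit step sizes into a run with step sizes $\eta,\gamma$, and divides errors by $\gamma$. It therefore suffices to build an instance for **unit step sizes** with
$$\begin{gathered}\text{Lipschitz constant}\le\sqrt{\eta\gamma},\qquad\text{smoothness}\le\eta,\\ \text{initial distance}\le\sqrt{\gamma/\eta},\qquad\text{initial spread of losses}\le\gamma .\end{gathered}\tag{4}$$
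Put
$$c_1=\frac1{100\max\{\eta_0,C_0\}},\qquad\nu=c_1\eta\le\frac1{100},\qquad h_0=c_1\sqrt{\eta\gamma}.$$

Let $n=R+2$. The coordinates are $x_0,\dots,x_{n+1},w$, with basis vectors $e_0,\dots,e_{n+1},e_w$. Write $D_j=x_j-x_{j+1}$. Given parameters $h,\kappa,\rho$, define the **links**
$$f_j=hD_j+\kappa\Psi_\rho(D_j,w),\qquad1\le j\le n,$$
and put $p=h+\kappa$, $m=h-\kappa$ and $\varepsilon=4\kappa\rho$. For $\kappa\le h/100$, each link is $2h$-Lipschitz and $2C_0\kappa/\rho$-smooth. At $w=4\rho$,
$$f_j=\begin{cases}pD_j,&D_j\ge6\rho,\\ \varepsilon,&|D_j|\le2\rho,\\ mD_j,&D_j\le-6\rho.\end{cases}$$

We add a subgroup with constant loss $\varepsilon/2$ and a linear loss $f_0$, specified below. Since $f_j(0)\le\varepsilon/4$, the origin is optimal, with value $\varepsilon/2$. The aim is to keep $w\approx4\rho$ and $D_n\approx0$ for $R$ rounds, so that the last link has loss about $\varepsilon$.

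The **score** of a loss is the logarithm of its multiplicity plus the sum of its values at $\theta_1,\dots,\theta_r$. The weights in round $r$ are the softmax of the scores. Subtracting a common quantity from all scores changes nothing.

### C.3 The Case $h_0^2\ge B$

Take $h=h_0$, $\kappa=\nu h$, $\rho=h/12$ and $\theta_0=4\rho e_w$. Use $R^{10}$ copies of $f_0=-px_1$ and one copy of every other loss. Conditions (4) hold.

Consider the path $\theta_r^\circ=pe_r+4\rho e_w$ for $r\ge1$. Along it, the scores minus $r\varepsilon$ are:

- $p^2-\varepsilon$ for link $r$;
- $2\kappa p-2\varepsilon$ for the earlier links;
- at most $0$ for all other losses.

Link $r$ therefore leads by at least $0.9h^2$.

We claim that $\|\theta_r-\theta_r^\circ\|\le rhR^{-8}$. In round 0, the losses other than $f_0$ have total weight $O(R^{-9})$, which gives the claim for $r=1$. If it holds up to $r\le R$, the scores differ from those above by $O(h^2R^{-6})$. Link $r$ then leads by $h^2/2\ge20\log R$, and its gradient is $p(e_r-e_{r+1})$. This proves the claim for $r+1$.

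The last link thus equals $\varepsilon$ on the convex hull of the iterates. In the original units the error is at least $\varepsilon/(2\gamma)=\Omega(\eta^2)=\Omega(R^{-2/5})$.

### C.4 The Case $h_0^2<B$: One Hand-over

Set
$$h=\min\{h_0,1/B\},\qquad K=\lceil\sqrt B/h\rceil,\qquad\kappa=\nu h/K,\qquad V=h^2K.$$
For large $R$ we have $h\ge R^{-1/5}$, $K\le R^{1/4}$ and $h\kappa\ge R^{-1}$. Also $K\to\infty$, $V\to0$ and $VK=(1+o(1))B$.

Suppose that two linear losses with gradients $a^-$ and $a^+$ carry all the weight, and let $z$ be the difference of their scores. With $\sigma(z)=1/(1+e^{-z})$ and $\sigma_r=\sigma(z_r)$, method (1) becomes
$$\theta_{r+1}=\theta_r-(1-\sigma_r)a^--\sigma_ra^+,\qquad z_{r+1}=z_r+\langle a^+-a^-,\theta_{r+1}\rangle.\tag{5}$$

**Lemma 4.** *Let $a^-=m(e_0-e_1)$ and $a^+=p(e_1-e_2)$. System (5) has a solution on $-K+1\le r\le K+1$ with the following properties.*

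1. *The sequence $z$ is increasing, $z_0=0$, and $|z_r|\ge0.8V|r|$.*
2. *We have $\theta_{-K+1}=\alpha_0e_0+\alpha_1e_1$ and $\theta_{K+1}=\alpha_0e_1+\alpha_1e_2$, where*
$$\alpha_0=m\big(K-\tfrac12+o(1)\big),\qquad\alpha_1=p\big(K+\tfrac12+o(1)\big).$$
3. *The following quantity is positive:*
$$\Gamma:=z_{-K+1}+\sum_{r=-K+2}^K\langle a^+,\theta_r\rangle+m(\alpha_0-\alpha_1)=\big(\tfrac13+2\nu+o(1)\big)h\kappa .$$

*Proof.* Eliminating $\theta$ from (5) gives
$$z_{r+1}-2z_r+z_{r-1}=-k(\sigma_r-\tfrac12)-t,\tag{6}$$
with $k=2(p^2+m^2+pm)=(6+o(1))h^2$ and $t=p^2-m^2=4h\kappa$.

**Existence.** Treat $t\in[0,4h\kappa]$ as a parameter. Solve (6) on $[-K,K+1]$ with $z_0=0$ and $(z_1-z_{-1})/2=v$, where $v\in[3.9V,4.1V]$.

Second differences are at most $(3+o(1))h^2$ in absolute value, so all increments lie in $[0.8V,7.2V]$. This gives property 1, and also
$$\sum_r|\sigma_r-\mathbf 1_{r>0}|=O(1/V)=o(K).$$

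Take $t=4h\kappa$ and put
$$S=\sum_{r=-K+1}^K\sigma_r,\qquad\alpha_0=m(2K-S),\qquad\alpha_1=pS.$$
The first equation of (5) then carries $\alpha_0e_0+\alpha_1e_1$ to $\alpha_0e_1+\alpha_1e_2$. By (6), the second equation holds throughout provided that
$$z_{-K+1}-z_{-K}=p\alpha_1-m(\alpha_0-\alpha_1).$$
The left side is $v-(3+o(1))V$ and the right side is $(1+o(1))V$. The intermediate value theorem gives a solution $v$, which we now fix.

**Dependence on $t$.** Let $\zeta_r=\partial z_r/\partial t$. For $r>0$,
$$\zeta_r=-\frac{r^2}2-k\sum_{0<j<r}(r-j)\,\sigma'(z_j)\,\zeta_j,$$
and the symmetric formula holds for $r<0$. Since $k\sum_{j>0}je^{-0.8Vj}=O(1/B)$, induction gives $\zeta_r=-\frac{r^2}2(1+O(1/B))$.

It follows that $\partial S/\partial t=O(V^{-3})$, and $h\kappa V^{-3}=O(B^{-2})$. At $t=0$ the sequence $z$ is odd, so $S=K-\frac12+\sigma_K$. At $t=4h\kappa$ we therefore have $S=K+\frac12+o(1)$. This proves property 2. In particular,
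$$\alpha_1-\alpha_0=(1+2\nu+o(1))h.\tag{7}$$

**An identity for $\Gamma$.** Put $P_r=\langle a^+,\theta_r\rangle$. The initial and final models have the same norm, so
$$0=\sum_{r=-K+1}^K\big(\|\theta_r\|^2-\|\theta_{r+1}\|^2\big)=\sum_{r=-K+1}^K\big[P_r+P_{r+1}-(1-\sigma_r)(z_{r+1}-z_{r-1})\big].$$
We also have $P_{K+1}=p(\alpha_0-\alpha_1)$ and $P_{-K+1}=z_{-K+1}-z_{-K}+m(\alpha_0-\alpha_1)$. Substituting gives
$$\Gamma=W+\kappa(\alpha_1-\alpha_0),\tag{8}$$
where
$$W=\frac12\sum_{r=-K+1}^K(1-\sigma_r)(z_{r+1}-z_{r-1})+\frac{z_{-K+1}+z_{-K}}2.$$

**Evaluation of $W$.** At $t=0$, oddness gives
$$W=\tfrac12(1-\sigma_K)(z_{K+1}-z_{K-1})=O(e^{-0.7B}).$$
For general $t$, the derivatives $\partial W/\partial z_r$ at the four indices $-K,-K+1,K,K+1$ are $O(e^{-0.7B})$.

At any other index, let $d_+=z_{r+1}-z_r$ and $d_-=z_r-z_{r-1}$. Then $d_+^2-d_-^2=O(Vh^2)$, and Taylor expansion gives
$$\begin{aligned}\frac{\partial W}{\partial z_r}&=\frac{\sigma_{r+1}-\sigma_{r-1}}2-\sigma'(z_r)\frac{d_++d_-}2\\&=\sigma'''(z_r)\frac{d_+^3+d_-^3}{12}+O\big((V^4+Vh^2)e^{-|z_r|}\big).\end{aligned}$$
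After multiplication by $\zeta_r$, the error terms sum to $O(V+1/B)$.

When $V|r|$ is bounded, $d_\pm=(1+o(1))v$ and $z_r=vr+o(1)$. Property 1 bounds the tails exponentially. The main terms therefore form a Riemann sum with mesh $v\to0$. Uniformly in $t$,
$$\frac{\partial W}{\partial t}=-\frac1{12}\int_{\mathbb R}z^2\sigma'''(z)\,dz+o(1)=-\frac16+o(1).$$
At $t=4h\kappa$ this gives $W=-(\frac23+o(1))h\kappa$. Property 3 now follows from (7) and (8). ∎

The next lemma starts the wave near the optimum.

**Lemma 5.** *Let $a^-=p(e_0-e_1)$ and $a^+=p(e_1-e_2)$. System (5) has a solution on $-2K+1\le r\le K+1$ with $z$ increasing, $z_0=0$ and $|z_r|\ge2.8V|r|$. It starts at*
$$x_0=0,\qquad x_1=\big(\tfrac12-2\nu+o(1)\big)h,\qquad x_2=o(h),$$
*and ends with $(x_1,x_2)=(\alpha_0,\alpha_1)$.*

*Proof.* Here (6) holds with $k=6p^2$ and $t=0$. Take $z_0=0$ and central velocity $v\in[5.9V,6.1V]$. The solution is odd, and the bound on second differences gives $z_r\ge2.8Vr$ for $0\le r\le2K$. Hence
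$$S'=\sum_{r=-2K+1}^K\sigma_r=K+\tfrac12+o(1).$$
Start at $x_0=0$, $x_1=\alpha_0-p(3K-2S')$ and $x_2=\alpha_1-pS'$. These values have the stated sizes and lead to the stated endpoint.

The remaining condition is $z_{-2K+1}-z_{-2K}=p(2x_1-x_2)$. Its left side is $v-(6+o(1))V$ and its right side is $o(V)$, so some $v$ satisfies it. This first increment is positive, and the increments grow while $z<0$. By oddness, $z$ is increasing. ∎

### C.5 The Traveling Wave

Set $\varepsilon=\Gamma/(2K)$ and $\rho=\varepsilon/(4\kappa)$, and take $f_0=pD_0$, which we call link 0. Then
$$\varepsilon=\Theta(\eta h^4/B),\qquad\rho=\Theta(h/K)=o(h),\qquad\kappa/\rho\le25\nu.\tag{9}$$

We define a reference path $\theta_r$ with $w=4\rho$ throughout.

- **Stage 1** consists of rounds $0,\dots,3K-1$ and follows Lemma 5. All other $x_j$ start at zero.
- **Stage $i\ge2$** consists of rounds $(2i-1)K,\dots,(2i+1)K-1$. It follows Lemma 4 on the coordinates $x_{i-1},x_i,x_{i+1}$.

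Links $i-1$ and $i$ are called *active* in stage $i$.

**The active links are linear.** Since $\sigma_r$ increases, $D_i$ is a concave sequence during stage $i$. It exceeds $h/3$ in the first round and, by (7), equals $(1-2\nu+o(1))h$ in the last. Hence $D_i\ge h/3$ throughout.

For $i\ge2$, the sequence $D_{i-1}$ is convex and runs from $\alpha_0-\alpha_1$ to $-\alpha_0$. Hence $D_{i-1}\le-h/2$ throughout. Near the path, the active links therefore equal the linear functions used in (5).

**The scores are consistent.** Define
$$y_j(r)=y_j(0)+\sum_{s=1}^r\big(f_j(\theta_s)-\varepsilon\big).$$
We need $y_i-y_{i-1}$ to equal the variable $z$ during stage $i$. Their increments agree, so it suffices to check the first round of the stage.

Set $y_j(0)=0$ for $j\ge3$ and for the constant loss. Choose $y_2(0)$, $y_1(0)$ and $y_0(0)$ to match stages 3, 2 and 1, respectively.

For $i\ge4$, link $i$ repeats the history of link $i-1$ with a delay of $2K$ rounds, and equals $\varepsilon$ before that. At the first round $r$ of stage $i$,
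$$y_i(r)-y_{i-1}(r)=2K\varepsilon-\sum_{s=r-2K+1}^rf_{i-1}(\theta_s)=z_{-K+1}.$$
The last equality is the definition of $\Gamma=2K\varepsilon$. This is where the gain in Lemma 4 pays for the excess loss of the waiting links.

**The inactive losses are negligible.** Let $\tau=r/(2K)$ and $\mathsf t(s)=\max\{1-|s|,0\}$. Both lemmas give $\sum_r|\sigma_r-\mathbf 1_{r>0}|=o(K)$. Consequently,
$$x_j=2hK\big(\mathsf t(\tau-j)+o(1)\big)\ \ (j\ge1),\qquad x_0=-2hK\big(\min\{\tau,1\}+o(1)\big).$$
A link $j\ge1$ differs from $\varepsilon$ in only $O(K)$ rounds, so the approximation errors do not accumulate:
$$y_j(r)-y_j(0)=4B\big(G(\tau-j)+o(1)\big),\qquad G(s)=\int_{s-1}^s\mathsf t .$$
Here $G\ge1/2$ on $[0,1]$, with equality at the endpoints, and $G\le1/8$ outside $(-\frac12,\frac32)$. Since $z=0$ at round $2iK-1$, both $y_1(0)$ and $y_2(0)$ are $o(B)$.

The same calculation gives $y_0(r)=4B(\frac32-\tau^2+o(1))$ for $\tau\le1$. Afterwards $D_0\le-(2-o(1))hK$, so $y_0(r)\le o(B)$ for $\tau\ge3/2$. The constant loss has score at most $0$.

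In every round, then, one active link has score at least $2B-o(B)$. Every inactive loss has score at most $B/2+o(B)$.

### C.6 An Instance That Follows the Wave Exactly

The reference path ignores the inactive losses and uses real multiplicities. Both errors are tiny, but the dynamics might amplify them. We cancel them by adding one convex function to all losses, which leaves the weights at a given sequence of points unchanged. To make room for this correction, we first add a little strict convexity.

**Adding strict convexity.** Let $\mu=R^{-10}$ and $\Omega_0(\theta)=\sqrt{1+\|\theta\|^2}$. We construct a perturbed path $\hat\theta_r$ for $r\le R$ and offsets $o_j$, starting from $\hat\theta_0=\theta_0$ and $o_0=0$.

At the first round $r_i$ of stage $i$, reset $\hat z$ to the reference value of $z$. With $a^\pm$ the gradients of that stage, set
$$o_i=o_{i-1}-\langle a^+-a^-,\hat\theta_{r_i}-\theta_{r_i}\rangle .$$
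During the stage, iterate
$$\begin{aligned}\hat\theta_{r+1}&=\hat\theta_r-(1-\sigma(\hat z_r))a^--\sigma(\hat z_r)a^+-\mu\nabla\Omega_0(\hat\theta_r),\\ \hat z_{r+1}&=\hat z_r+\langle a^+-a^-,\hat\theta_{r+1}\rangle+o_i-o_{i-1}.\end{aligned}\tag{10}$$
All remaining offsets are zero.

Let $\xi_r=(\hat\theta_r-\theta_r)-(\hat\theta_{r_i}-\theta_{r_i})$ and $\omega_r=\hat z_r-z_r$. Both vanish at $r_i$, and
$$\|\xi_{r+1}\|\le\|\xi_r\|+h|\omega_r|+\mu,\qquad|\omega_{r+1}|\le|\omega_r|+3h\|\xi_{r+1}\|.$$
A stage has at most $3K$ rounds, so both quantities are at most $O(K\mu)\,e^{O(\sqrt B)}\le R\mu$. The errors of different stages only add. Therefore
$$\|\hat\theta_r-\theta_r\|\le R^2\mu,\qquad|o_j|\le R^3\mu .$$
In particular, the active links remain on their linear pieces.

**Integer multiplicities.** Compute the scores of the losses $f_j+o_j$ along $\hat\theta$. They differ from the reference scores by $O(R^4\mu)$. Adjust the initial scores successively by $O(R^5\mu)$, obtaining $\hat y_j(0)$, so that the active difference equals $\hat z$ in every stage. The leading active link still exceeds each inactive loss by at least $B$.

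Use $\lceil e^{\hat y_j(0)+2B}\rceil$ copies of loss $j$. Then $M\le(n+2)e^{9B}\le R^C$, and the relative rounding error is at most $e^{-B}$. The resulting weighted gradient at $\hat\theta_r$ equals
$$(1-\sigma(\hat z_r))a^-+\sigma(\hat z_r)a^++\delta_r,\qquad\|\delta_r\|=O(Re^{-B})=O(R^{-39}).$$

**Cancelling $\delta_r$.** The linear functional $\sum_jjx_j$ has norm $O(R^{3/2})$ and increases by at least $h/2$ in each round. The points $\hat\theta_r$ are therefore $R^{-2}$-separated. Their norms lie between $3\rho\ge R^{-1}$ and $O(\sqrt B)$.

Fix a smooth radial cutoff $\varphi$ that equals 1 on the ball of radius $1/4$ and vanishes outside the ball of radius $1/3$. Define
$$\chi(\theta)=\mu\Omega_0(\theta)-\sum_{r<R}\langle\delta_r,\theta-\hat\theta_r\rangle\,\varphi\big(R^2(\theta-\hat\theta_r)\big).$$
The correction terms have disjoint supports that avoid the origin, and their Hessians have norm $O(R^{-37})$. On these supports, $\mu\nabla^2\Omega_0\succeq\mu(1+R^2)^{-3/2}I$. Thus $\chi$ is convex, $O(\mu)$-Lipschitz, $O(\mu)$-smooth and minimized at $0$. It satisfies
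$$\nabla\chi(\hat\theta_r)=\mu\nabla\Omega_0(\hat\theta_r)-\delta_r .$$

The final instance consists of the losses $f_j+o_j+\chi$, including the constant subgroup, with the multiplicities above. By induction and (10), method (1) with unit step sizes produces exactly $\hat\theta_0,\dots,\hat\theta_R$.

**Admissibility and error.** Since $R^3\mu\le\varepsilon/4$, the origin is still optimal, with value $\varepsilon/2+\chi(0)$. The parameters of the instance are:

- Lipschitz constant at most $2h+O(\mu)$;
- smoothness at most $50C_0\nu+O(\mu)$, by (9);
- initial distance at most $h$;
- initial spread at most $3h^2$.

As $h\le c_1\sqrt{\eta\gamma}$, conditions (4) hold.

The wave does not reach link $n$ within $R$ rounds. On the convex hull of the iterates, that link's loss is at least $\varepsilon-R^2\mu+\chi(0)$. The error is therefore at least $\varepsilon/3$. In the original units, by (9), it is
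$$\Omega\Big(\frac{\eta h^4}{B\gamma}\Big).$$

If $h=h_0$, this is $\Omega(\eta^3\gamma/B)=\Omega(R^{-4/5})$. If $h=1/B$, the case assumption $h_0^2<B$ gives $\gamma=O(B/\eta)$. The error is then $\Omega(\eta^2/B^6)=\Omega(R^{-4/5})$. All pairs $(\eta,\gamma)$ are now covered. ∎
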